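# A short proof for Feige's gumball problem with identical machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sum of $n$ independent, identically distributed, non-negative integer valued random variables of mean one is at most $n$ with probability at least $(1-\frac1{n+1})^n$. We give a short proof of this known sharp bound, including the case of equality. It rests on one variance inequality and one monotone function, and needs no reduction to two-valued distributions, no induction and no numerical estimates. When the distributions are allowed to differ, the same lemmas give the bound $1/e$.

## Introduction

Suppose that $n$ independent gumball machines deliver $X_1,\dots,X_n$ gumballs, where each $X_i$ is a non-negative integer valued random variable with mean 1. Write $S=X_1+\dots+X_n$. We want the least possible value of $P(S\le n)$ when all the machines have the same distribution, and the distribution that gives it.

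The question comes from a conjecture of Feige [3], and the gumball version appeared in Winkler's column [10]. The main theorem of Elton [2] says that the least value is $(1-\frac1{n+1})^n$. His argument passes to two-valued distributions and then combines binomial estimates with computer checks. Egozcue and Fuentes García [1] gave a short treatment of a common two-valued distribution. The reduction to two values changes one distribution at a time, however, so it does not by itself keep the machines identical.

In 2026 the sharp bound was proved without assuming identical distributions by Fu, Han, Wang, Yan, Zhang and Zhou [4] and by Nie and Wei [8], both using a theorem of Vlassis and Thomas [9]. Ling [6] then proved the more general conjecture of Samuels. Han simplified that proof, and Han and Nie [5] refined the result and found the cases of equality.

The simplest self-contained proof we know, and the closest to ours, is that of Milojević and Sudakov [7], which builds on Han's. They reduce to two-valued variables and then replace the variables one at a time by their lower values. One lemma bounds the cost of a replacement, and another shows that a suitable variable can always be chosen. The resulting product is estimated by two applications of Bernoulli's inequality. Both the reduction and the replacements leave the class of identical machines.

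Here we lower all the variables at once by weighting the probability with $e^{-tS}$. The machines stay independent and identical, so there is no reduction to make, no variable to choose and no product to estimate. The sharp constant comes from comparing one monotone function at $t=0$ and $t=\infty$. Unlike [7], we obtain that constant only for identical distributions, which is the setting of Elton's theorem. For differing distributions we obtain $1/e$.

We take from [5] and [7] the idea of following the gap between $ES$ and $E(S\mid S<n+1)$ while the latter does not increase. Exponential tilting is a classical device of Esscher and Cramér, and exchanging a variable with an independent copy is familiar from Stein's method and the Efron–Stein inequality. Our contribution is Lemma 1 and its combination with tilting, which we have not seen elsewhere.

## Variance lost by conditioning

Throughout, $X_1,\dots,X_n$ are independent non-negative random variables, $S$ is their sum, and
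$$A=\{S<n+1\}.$$
For integer valued variables, $A$ is the event $\{S\le n\}$.

**Lemma 1**. Suppose that the $X_i$ have finite variances and that $P(A)>0$. Put $\mu_i=EX_i$, $m_i=E(X_i\mid A)$ and $m=E(S\mid A)$. Then
$$\operatorname{Var}S-\operatorname{Var}(S\mid A)\ \ge\ \sum_{i=1}^n(\mu_i-m_i)(n+1-m-\mu_i).$$

Proof: Let $Y=n+1-S$, whose positive part is $Y^+=Y1_A$. Let $X'$ be a copy of $X_i$ independent of $X_1,\dots,X_n$. Exchanging $X_i$ and $X'$, and then using $X'\ge0$ and $y^+\ge y1_A$ for every real $y$, we get
$$E(X_iY^+)=E\big(X'(Y+X_i-X')^+\big)\ \ge\ E\big(X'(Y+X_i-X')1_A\big).$$
Divide by $P(A)$. By the independence of $X'$,
$$E(X_iY\mid A)\ \ge\ \mu_i(n+1-m)+\mu_im_i-\mu_i^2-\operatorname{Var}X_i .$$
Sum over $i$. The left sides add up to $E(SY\mid A)=m(n+1-m)-\operatorname{Var}(S\mid A)$. Since $\sum m_i=m$ and $\sum\operatorname{Var}X_i=\operatorname{Var}S$, this is the stated inequality. □

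## Tilting the distributions

From now on every $X_i$ has mean 1. Then $ES=n$, so $P(A)>0$. For $t\ge0$ define a probability $P_t$ by
$$P_t(B)=\frac{E(e^{-tS}1_B)}{E(e^{-tS})},$$
and write $E_t$ and $\operatorname{Var}_t$ for its mean and variance. Because $e^{-tS}=\prod_i e^{-tX_i}$, the $X_i$ are still independent under $P_t$, and they are still identically distributed if they were so under $P$. For $t>0$ their variances are finite. Put
$$p(t)=P_t(A),\qquad m(t)=E_t(S\mid A),\qquad b(t)=E_tS-m(t).$$
Every value of $S$ on $A$ is smaller than every value off $A$. Hence $b(t)\ge0$, with strict inequality unless $P(A)=1$. The next lemma collects the standard facts about tilting that we need.

**Lemma 2**. The functions $p$, $m$ and $b$ are continuous on $[0,\infty)$, $m$ is non-increasing, and $p(t)\to1$ as $t\to\infty$. For $t>0$,
$$p'=bp,\qquad -b'=\operatorname{Var}_tS-\operatorname{Var}_t(S\mid A).$$

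Proof: Continuity follows from dominated convergence. If $P(B)>0$ and $t>0$, differentiating under the expectation shows that $\log E(e^{-tS}1_B)$ has first derivative $-E_t(S\mid B)$ and second derivative $\operatorname{Var}_t(S\mid B)$. Taking $B$ to be $A$ and then the whole space gives both formulas, and also $m'=-\operatorname{Var}_t(S\mid A)\le0$. Finally, $E(e^{-tS})\ge e^{-tn}$ by Jensen's inequality, so $1-p(t)\le e^{-t(n+1)}/e^{-tn}=e^{-t}$. □

## The case of identical machines

**Theorem**. Let $n\ge1$, and let $X_1,\dots,X_n$ be independent, identically distributed, non-negative integer valued random variables with mean 1. Then
$$P(S\le n)\ \ge\ \Big(1-\frac1{n+1}\Big)^n .$$
Equality holds exactly when $P(X_i=0)=1-\frac1{n+1}$ and $P(X_i=n+1)=\frac1{n+1}$.

Proof: We may assume $P(A)<1$, so that the number $c=b(0)=n-m(0)$ is positive. Since $m$ is non-increasing, $n-m(t)\ge c$ for all $t$. Under $P_t$ every $X_i$ has mean $(m+b)/n$. So for $t>0$, Lemma 2 and Lemma 1, applied to $P_t$, give
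$$-b'\ \ge\ b\Big(n+1-m-\frac{m+b}{n}\Big)=\frac bn\big((n+1)(n-m)-b\big)\ \ge\ \frac bn\big((n+1)c-b\big).\tag{1}$$
Let
$$H=\big((n+1)c-b\big)\,p^{-1/n}.$$
Since $p'=bp$, inequality (1) says precisely that $H'\ge0$. Therefore
$$nc\,p(0)^{-1/n}=H(0)\ \le\ H(t)\ \le\ (n+1)c\,p(t)^{-1/n}.\tag{2}$$
Letting $t\to\infty$ and cancelling $c$ gives $p(0)\ge\big(\frac n{n+1}\big)^n$, which is the required bound.

The stated distribution attains the bound, because for it $S\le n$ only when every $X_i$ is 0.

Conversely, suppose that equality holds. Then the non-decreasing function $H$ is constant by (2), so (1) holds with equality throughout. As $b>0$, this makes $m$ constant. Thus $\operatorname{Var}_t(S\mid A)=-m'=0$, and $S$ is almost surely constant on $A$. That constant is 0, because a non-negative integer valued variable of mean 1 which is not almost surely 1 takes the value 0 with positive probability. It follows that $X_i$ puts no mass on $1,\dots,n$, and that $P(X_i=0)^n=P(A)=\big(\frac n{n+1}\big)^n$. The remaining mass $\frac1{n+1}$ lies on values at least $n+1$, and since the mean is 1 it all lies at $n+1$. □

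Remark 1: Integer values were used only to identify $A$ with $\{S\le n\}$ and to settle the case of equality. The proof therefore gives $P(S<n+1)\ge(1-\frac1{n+1})^n$ for all independent, identically distributed, non-negative real random variables of mean 1.

Remark 2: The same lemmas give Feige's bound $P(S<n+1)\ge1/e$ for independent non-negative real variables of mean 1 whose distributions may differ. Again assume $P(A)<1$ and put $c=b(0)>0$. Weighting a distribution by a non-increasing function cannot raise its mean. Applying this to the weights $e^{-tx}$ and $P_t(S-X_i<n+1-x)$ shows that $m_i\le\mu_i\le1$ under $P_t$. Lemmas 1 and 2 now give
$$-b'\ge b(n-m)\ge cb=c(\log p)'.$$
So $b+c\log p$ is non-increasing, and $c+c\log p(0)\ge c\log p(t)\to0$. Hence $p(0)\ge1/e$.

## References

[1] Egozcue, M. and Fuentes García, L. (2025). A short proof of Feige's conjecture for identically distributed random variables. arXiv:2509.19949.

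[2] Elton, J. H. (2009). Notes on Feige's gumball machines problem. arXiv:0908.3528.

[3] Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* **35** 964–984.

[4] Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P. and Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.

[5] Han, Y. and Nie, Z. (2026). A sharp refinement of Samuels' inequality via cap moves. arXiv:2608.22816. Earlier version: Han, Y., A cap-move reformulation of Ling's proof of Samuels' conjecture.

[6] Ling, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.

[7] Milojević, A. and Sudakov, B. (2026). Perfect matchings in hypergraphs and Feige's inequality. arXiv:2610.10380.

[8] Nie, Z. and Wei, J. (2026). On Feige's conjecture. arXiv:2607.24528.

[9] Vlassis, N. and Thomas, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. arXiv:2607.08415.

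[10] Winkler, P. (2009). Puzzled: Probability and intuition. *Communications of the ACM* **52** (8) 104–105.
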